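# Exact conditions for strong convergence and convergence of the iterates of a hybrid three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malik et al. proved that their hybrid three-term conjugate gradient method, with a fixed safeguard parameter $\mu>0$, satisfies $\liminf\|g_k\|=0$ under the weak Wolfe line search when the level set is bounded and the gradient is Lipschitz continuous. We keep these hypotheses, replace $\mu$ by any positive nonincreasing sequence $\mu_k$, and determine exactly when stronger conclusions are guaranteed in dimension $n\ge3$. Without further assumptions, $g_k\to0$ is guaranteed if and only if $\inf\mu_k>0$. Put $M_k=1+\mu_1+\dots+\mu_k$. For functions with Łojasiewicz exponent $\theta\in(1/2,1)$, the limit $g_k\to0$ is guaranteed if and only if $M_k^{-\theta/(2\theta-1)}=o(k^{-1/2})$. Convergence of the iterates is guaranteed if and only if $\sum M_k^{-\theta/(2\theta-1)}<\infty$. For $\theta=1/2$, both conditions become $M_k/\log k\to\infty$. The examples that prove necessity satisfy the strong Wolfe conditions for all line search constants. They are not analytic, so for analytic functions we obtain sufficient conditions only.

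**Keywords:** conjugate gradient method; unconstrained optimization; Wolfe line search; strong convergence; Łojasiewicz inequality

**Mathematics Subject Classification:** 65K10, 90C52, 90C26

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method generates points $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $r_k=g_{k+1}-g_k$. The weak Wolfe line search accepts $\alpha_k>0$ when
$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k,\tag{1.2}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$
where $0<\delta<\sigma<1$. The strong Wolfe line search replaces (1.3) by $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

Malik et al. [8] introduced a three-term hybrid of the Hestenes–Stiefel and Polak–Ribière–Polyak methods, called HTHP. Its denominator is kept above $\mu\|d_{k-1}\|\|r_{k-1}\|$ for a fixed $\mu>0$. Their main theorem states that $\liminf\|g_k\|=0$. This conclusion does not exclude nonstationary accumulation points, and it does not say that $x_k$ has a limit. Following [6], we speak of *strong convergence* when $g_k\to0$. Convergence of $x_k$ is usually studied under the following property.

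**Definition 1.** *The function $f$ has Łojasiewicz exponent $\theta\in[1/2,1)$ at $\bar x$ if there is $c>0$ such that $\|g(x)\|\ge c|f(x)-f(\bar x)|^\theta$ for all $x$ near $\bar x$.*

A real analytic function has such an exponent at every point [7]. At a nondegenerate stationary point one can take $\theta=1/2$.

The closest earlier results keep the cosine
$$t_k=\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}$$
bounded away from zero. Strong convergence then follows from Zoutendijk's condition $\sum t_k^2\|g_k\|^2<\infty$ [12]. The CG methods of Li et al. [6] and, recently, Mohammad et al. [10] are designed to have such a bound. Absil et al. [1] showed that the same bound and the Łojasiewicz inequality force bounded iterates to converge. Attouch et al. [3] and Ahookhosh et al. [2] developed more general frameworks, based on descent inequalities with fixed constants. On the negative side, Powell [11] and Diao [4] constructed examples on which CG methods without a safeguard keep the gradient away from zero.

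These results do not say how much safeguarding the stronger conclusions need. We answer this for HTHP with a positive nonincreasing sequence $\mu_k$, under the hypotheses of [8]. Our contributions are as follows.

(1) For each Łojasiewicz exponent, we give one condition on $\mu_k$ that ensures strong convergence and another that ensures convergence of the iterates. Both allow $\mu_k\to0$ and need no uniform angle bound. For constant $\mu$, these two conclusions already follow from [1, 12].

(2) We prove that both conditions are necessary when $n\ge3$. For $\mu_k=\mu k^{-a}$ they read $a<1/(2\theta)$ and $a<(1-\theta)/\theta$.

(3) We prove that, without a Łojasiewicz assumption, no sequence $\mu_k\to0$ guarantees strong convergence when $n\ge3$.

Section 2 states the method. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 treats power laws and analytic functions, and Section 6 concludes.

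## 2. Formulation and algorithm

Fix $\bar c\in[0,1)$ and a sequence $\mu_1\ge\mu_2\ge\dots>0$. The directions are $d_0=-g_0$ and
$$d_k=-g_k+\left(\frac{g_k^Tr_{k-1}}{n_k}-\frac{\|r_{k-1}\|^2g_k^Td_{k-1}}{n_k^2}\right)d_{k-1}+c_k\frac{g_k^Td_{k-1}}{n_k}r_{k-1},\tag{2.1}$$
where
$$n_k=\max\{\mu_k\|d_{k-1}\|\|r_{k-1}\|,\ d_{k-1}^Tr_{k-1},\ \|g_{k-1}\|^2\}\tag{2.2}$$
and $0\le c_k\le\bar c$. The method of [8] has $\mu_k\equiv\mu$ and a particular rule for $c_k$. Our results hold for every rule with values in $[0,\bar c]$.

**Algorithm 1: HTHP with a nonincreasing safeguard**

- **Input:** $x_0$, $\delta$, $\sigma$, $\bar c$ and $(\mu_k)$. Set $k=0$.
- **Step 1:** If $g_k=0$, stop.
- **Step 2:** Set $d_0=-g_0$ if $k=0$. Otherwise form $d_k$ by (2.1) and (2.2).
- **Step 3:** Choose any $\alpha_k>0$ satisfying (1.2) and (1.3).
- **Step 4:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

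A *run* is an infinite sequence generated in this way. We write $G_k=\|g_k\|$.

There is a simple reason to let $\mu_k\to0$. If $f$ is strongly convex with Lipschitz gradient, the ratio $d_{k-1}^Tr_{k-1}/(\|d_{k-1}\|\|r_{k-1}\|)$ has a positive lower bound. A vanishing safeguard therefore stops altering the direction after finitely many steps, whatever the condition number.

## 3. Convergence result

The first two assumptions are those of [8].

**Assumption 1.** *The set $\mathcal B=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *The gradient is Lipschitz continuous with constant $L$ on a neighborhood of $\mathcal B$.*

**Assumption 3.** *The function $f$ has Łojasiewicz exponent $\theta\in[1/2,1)$ at every point of $\mathcal B$.*

We begin with two bounds on the cosine. Put $C=1-(1+\bar c)^2/4$ and $C_1=C(1-\sigma)/2$.

**Lemma 1.** *Every run satisfies, for $k\ge1$,*
$$t_k\ge\frac{C\mu_k}{1+\mu_k},\qquad \|r_{k-1}\|\,t_k\ge C_1G_{k-1}t_{k-1}.\tag{3.1}$$

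*Proof.* Write $g=g_k$, $d=d_{k-1}$, $r=r_{k-1}$, $c=c_k$ and $p=(g^Td/n_k)r$. Then
$$d_k=-(1-c)g-c(g-p)+\frac{r^T(g-p)}{n_k}d,$$
and
$$Q:=-g^Td_k=\|g\|^2-(1+c)g^Tp+\|p\|^2=\tfrac{3+c}4\|g-p\|^2+\tfrac{1-c}4\|g+p\|^2.$$
Minimizing over $p$ gives $Q\ge C\|g\|^2$, which is the sufficient descent condition of [8]. Since $C\le3/4$, we also have $Q\ge C\|g-p\|^2$. Hence $\|g\|\|d_k\|\le(Q/C)(1+\|d\|\|r\|/n_k)$, that is,
$$t_k\ge\frac{C}{1+\|d\|\|r\|/n_k}.$$
The first bound follows from $n_k\ge\mu_k\|d\|\|r\|$. By (1.3), $n_k\ge d^Tr\ge(1-\sigma)G_{k-1}t_{k-1}\|d\|>0$. Therefore
$$1+\frac{\|d\|\|r\|}{n_k}\le\frac{2\|d\|\|r\|}{d^Tr}\le\frac{2\|r\|}{(1-\sigma)G_{k-1}t_{k-1}},$$
which gives the second bound. □

Under Assumption 1, $f(x_k)$ decreases strictly to a limit $f^*$. Put $e_k=f(x_k)-f^*$.

By (3.1), a small change in the gradient improves the angle. This restarting effect is the idea behind Property (∗) of Gilbert and Nocedal [5]. It allows us to use $t_k$ where Zoutendijk's condition has $t_k^2$.

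**Lemma 2.** *Under Assumptions 1 and 2, every run satisfies*
$$\sum_{k\ge l}t_kG_k^2\le\frac{25L}{\delta(1-\sigma)C}\,e_l\qquad(l\ge0).\tag{3.2}$$

*Proof.* Let $\varrho=C_1/5<1/5$. Fix $k$, and let $j>k$ be the first index with $\|g_j-g_k\|\ge\varrho G_k$. For $k\le i<j$ we have $G_i\ge\frac45G_k$. For $k\le i<j-1$ we also have $\|r_i\|\le2\varrho G_k$, so (3.1) gives $t_{i+1}\ge2t_i$. Since $t_i\le1$, the index $j$ is finite. By (1.2),
$$e_i-e_{i+1}\ge\delta G_it_i\|s_i\|\ge\tfrac45\delta\,2^{i-k}G_kt_k\|s_i\|\qquad(k\le i<j).$$
Assumption 2 gives $\varrho G_k\le L\sum_{i=k}^{j-1}\|s_i\|$. Thus
$$t_kG_k^2\le\frac{5L}{4\delta\varrho}\sum_{i\ge k}2^{k-i}(e_i-e_{i+1}).$$
Summing over $k\ge l$ proves (3.2). □

Let $M_k=1+\mu_1+\dots+\mu_k$ and $E_k=E(M_k)$, where
$$E(M)=\begin{cases}M^{-1/(2\theta-1)},&\theta>1/2,\\ e^{-\lambda M},&\theta=1/2,\end{cases}$$
and $\lambda>0$ is a parameter. Our two conditions are
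$$kE_k^{2\theta}\to0,\tag{G}$$
$$\sum_kE_k^\theta<\infty.\tag{X}$$
For $\theta=1/2$ they are required for every $\lambda>0$. Since $E_k$ is monotone, each is then equivalent to $M_k/\log k\to\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider any run of Algorithm 1.*

*(a) If $\inf\mu_k>0$, then $g_k\to0$.*

*If Assumption 3 also holds, then:*

*(b) $e_k=O(E_k)$, for some $\lambda>0$ when $\theta=1/2$.*

*(c) Condition (G) implies $g_k\to0$.*

*(d) Condition (X) implies $\sum\|s_k\|<\infty$, and $x_k$ converges to a stationary point.*

*Proof.* We write $\lesssim$ for inequality up to a factor independent of the indices. Lemmas 1 and 2 give
$$\sum_{k\ge l}\mu_kG_k^2\lesssim e_l\qquad(l\ge1),\tag{3.3}$$
which proves (a).

(b) The accumulation points of the run form a compact set on which $f=f^*$. Cover it by finitely many neighborhoods from Definition 1. This gives $K\ge1$ such that
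$$e_k^\theta\lesssim G_k\qquad(k\ge K).\tag{3.4}$$
Let $I_i=\{k\ge K:2^{-i-1}e_K<e_k\le2^{-i}e_K\}$. If $I_i$ is nonempty, apply (3.3) from its first element and use (3.4). We obtain $\sum_{k\in I_i}\mu_k\lesssim2^{(2\theta-1)i}$. For $k\in I_i$ it follows that $M_k\lesssim2^{(2\theta-1)i}$ if $\theta>1/2$, and $M_k\lesssim i+1$ if $\theta=1/2$. Since $e_k\lesssim2^{-i}$, this proves (b).

(c) By (3.3) and (b), $G_k^2\lesssim E_k/\mu_k$. Suppose that $\mu_k\lesssim E_k$ along a subsequence. For such $k$, put $l=k+\lfloor E_k^{-2\theta}\rfloor$. Monotonicity of $\mu_k$ gives $M_l-M_k\lesssim E_k^{1-2\theta}$. The right side equals $M_k$ if $\theta>1/2$ and equals $1$ if $\theta=1/2$. In both cases $E_k\lesssim E_l$. Hence $lE_l^{2\theta}$ stays away from zero, contrary to (G). So $E_k/\mu_k\to0$.

(d) By (1.2), (3.1), (3.4) and the concavity of $e\mapsto e^{1-\theta}$,
$$\|s_k\|\lesssim\frac{e_k-e_{k+1}}{\mu_ke_k^\theta}\lesssim\frac{e_k^{1-\theta}-e_{k+1}^{1-\theta}}{\mu_k}\qquad(k\ge K).$$
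Every sequence $a_k\downarrow0$ satisfies
$$\sum_{k\ge K}\frac{a_k-a_{k+1}}{\mu_k}=\frac{a_K}{\mu_K}+\sum_{k>K}\Big(\frac1{\mu_k}-\frac1{\mu_{k-1}}\Big)a_k,$$
and the coefficients on the right are nonnegative. By (b) we may therefore replace $e_k^{1-\theta}$ by $E_{k-1}^{1-\theta}$, which decreases to zero under (X). The function $-(E^{1-\theta})'$ is a constant multiple of $E^\theta$. Hence
$$\sum_{k\ge K}\|s_k\|\lesssim\sum_{k\ge K}\frac{E_{k-1}^{1-\theta}-E_k^{1-\theta}}{\mu_k}\lesssim\sum_{k\ge K}E_{k-1}^\theta<\infty.$$
Finally, (X) gives $kE_k^\theta\to0$ and hence (G). The limit is stationary by (c). □

## 4. Necessity of the conditions

If $\inf\mu_k>0$, both (G) and (X) hold. It therefore suffices to consider $\mu_k\to0$.

**Theorem 2.** *Let $n\ge3$, $\theta\in[1/2,1)$, and let the positive sequence $\mu_k$ be nonincreasing with limit zero. In each case below there are a coercive function $f$ satisfying Assumptions 1 and 2 and a run of Algorithm 1 with the stated property.*

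*(a) With no further condition on $\mu_k$: $\limsup G_k>0$.*

*(b) If (G) fails: $\limsup G_k>0$.*

*(c) If (X) fails: $x_k$ does not converge.*

*(d) If (G) holds and $\theta>1/2$: $\liminf e_k/E_k>0$.*

*In (b)–(d), $f$ also satisfies Assumption 3. In all cases $g_{k+1}^Td_k=0$, and the strong Wolfe conditions hold for every $0<\delta<\sigma<1$.*

Adding the squares of the remaining coordinates reduces the proof to $n=3$. As in the counterexamples of Powell [11] and Mascarenhas [9], we choose the iterates and gradients first and construct $f$ afterwards. The iterates follow a folded polygon that descends slowly toward a flat set of stationary points. When $\mu_k$ is small enough compared with $f(x_k)$, they cross a strip on which the gradient is not small.

### 4.1. Three elementary moves

We always choose $g_k\perp d_{k-1}$. Then $g_k^Td_k=-G_k^2$ and $d_{k-1}^Tr_{k-1}=G_{k-1}^2$. The directions depend neither on $c_k$ nor on the stepsizes.

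Put $u_k=d_k/\|d_k\|$ and $\psi_k=\arcsin t_k$. If $g_k=G_kv$ for a unit vector $v\perp u_{k-1}$, then (2.1) becomes
$$d_k=G_k(-v+q_ku_{k-1}),\qquad q_k=\frac{G_k-v^Tg_{k-1}}{\max\{\mu_k\|r_{k-1}\|,\ G_{k-1}\sin\psi_{k-1}\}}.\tag{4.1}$$
When $q_k>0$, the angle between $u_{k-1}$ and $u_k$ equals $\psi_k=\arctan(1/q_k)$.

In a *flip*, $v$ is opposite to the projection of $g_{k-1}$ on $u_{k-1}^\perp$, and is arbitrary if that projection vanishes. Thus $v^Tg_{k-1}=-G_{k-1}\cos\psi_{k-1}$. In a *boost*, $G_k\ge3G_{k-1}$ and $v$ is arbitrary. Without a safeguard, repeated flips of equal norm produce the angle-halving orbit of Diao [4].

**Lemma 3.**

*(i) A flip with $G_k=G_{k-1}$ has $q_k>0$ and $\psi_k\le\max\{2\mu_k,\psi_{k-1}/2\}$.*

*(ii) A boost, or a flip with $\psi_{k-1}\le\pi/3$, has $q_k>0$ and*
$$\psi_k\le2\max\Big\{\mu_k,\ \frac{G_{k-1}}{G_k+G_{k-1}}\psi_{k-1}\Big\}.$$

*(iii) Let $v\perp u_{k-1}$ be a unit vector with $v^Tg_{k-1}\ge\frac34G_{k-1}$, and let $4\max\{2\mu_k,\psi_{k-1}\}\le\psi<\pi/2$. For some $G_k\in[G_{k-1}/2,G_{k-1}]$, the choice $g_k=G_kv$ gives $u_k=-(\cos\psi)u_{k-1}-(\sin\psi)v$ and $\psi_k=\psi$.*

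*Proof.* In (i), formula (4.1) gives $0<1/q_k\le\max\{2\mu_k,\tan(\psi_{k-1}/2)\}$. In (ii), the numerator of $q_k$ is at least $(G_k+G_{k-1})/2$, while $\|r_{k-1}\|\le G_k+G_{k-1}$.

In (iii) we need $q_k=-\cot\psi$, that is,
$$G_k-v^Tg_{k-1}+\cot\psi\,\max\{\mu_k\|r_{k-1}\|,G_{k-1}\sin\psi_{k-1}\}=0.$$
On the given interval the last term lies in $(0,G_{k-1}/4]$. The left side is continuous in $G_k$, nonpositive at $G_{k-1}/2$, and positive at $G_{k-1}$. So it has a zero. □

### 4.2. The polygon

Write $x=(\xi,\eta,z)$ and call $z$ the height. Fix a real number $N\ge2$ and a function $h$ on $[0,\infty)$ that is $N$-Lipschitz on $[0,1]$. We require $0<h(z)\le z^{N-1}$ for $z>0$, with equality for $z\ge1$. Constants are chosen in the following order:

1. $R$ large and $\nu>0$ small, depending only on $N$;
2. any $\varepsilon\in(0,1/(100N)]$ and any $A\ge16$;
3. $\gamma\in(0,1)$ small, depending on $N$ and $A$;
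4. positive thresholds $\hat z_l\le1/(4R)$, $l\ge1$, small depending on $l$ and all previous constants.

In Sections 4.2–4.4, the constants in $O(\cdot)$ depend only on $N$. Put $w(z)=\varepsilon h(z)$. This function is $\frac1{100}$-Lipschitz on $[0,1]$.

Begin with flips of constant norm. By Lemma 3(i), there is an index $k_0$ with $\psi_{k_0}\le1/R$ and $\mu_{k_0}\le R^{-3}$. Put $z_0=1/R$ and $T_0=R$. The polygon $V_0,V_1,\dots$ starts at $V_0=(5,0,z_0)$ and consists of rows and crossings.

**Rows.** Row $i$ starts at iteration $k_i$ and height $z_i$. It has a parameter $T_i$ with
$$R\le T_i\le\Lambda_i:=\min\{(R\mu_{k_i})^{-1/2},\ z_i^{-N/2}\}.\tag{4.2}$$
Put $w_i=w(z_i)$, so that $T_iw_i\le\varepsilon$. The row has $\lceil T_i\rceil$ pairs of edges.

- In each pair, the first edge decreases $|\xi|$ and the second increases it. One has $\xi$-length $T_iw_i$ and the other $2T_iw_i$, so the pair changes $|\xi|$ by $\pm T_iw_i$. We use the plus sign until a pair ends with $|\xi|\ge6$, then the minus sign until a pair ends with $|\xi|\le5$, and so on through all rows.
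- Every edge except the last keeps $z$ fixed and changes $\eta$ by $\pm w_i$. This sign is constant in the row and initially points toward $\eta=0$ (either sign if $\eta=0$). The last edge keeps $\eta$ fixed and lowers $z$ by $w_i$.

Each edge will use $\lfloor T_i/2\rfloor+1$ iterations. The row therefore uses between $T_i^2$ and $2T_i^2$ iterations.

**Crossings.** Suppose that row $i$ ends at $(\xi,\eta,z)$ and that $l-1$ crossings have occurred. Consider the conditions
$$z\le\hat z_l,\qquad h(y)=y^{N-1}\text{ on }[z/4,2z],\qquad T_i^{-2}\le\min\{16z^2,Az^N\}.\tag{4.3}$$
If they all hold, add one edge, the $l$-th crossing, ending at $(-\xi,\eta,z/2)$. It will use four iterations. Set $z_{i+1}=z/2$ and $T_{i+1}=1/(4z)\le T_i$. Otherwise set $z_{i+1}=z$ and $T_{i+1}=\min\{2T_i,\Lambda_{i+1}\}$.

Since $\Lambda_i$ is nondecreasing, (4.2) is preserved. Since $h$ is positive and continuous on $(0,1]$, we have $z_i\to0$. All vertices satisfy $4\le|\xi|\le7$ and $|\eta|\le3\varepsilon$.

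Write $V_{j+1}-V_j=\ell_j(\pm1,p_j)$ with $\ell_j>0$ and $p_j\in\mathbb R^2$, and put $\varphi_j=\|p_j\|$. The signs alternate with $j$. In row $i$ we have $\varphi_j\in\{1/T_i,1/(2T_i)\}$. On a crossing from height $z$ we have $z/28\le\varphi_j\le z/16$. Consequently,
$$\varphi_j\le1/R,\qquad\varphi_j\le112\,\varphi_{j+1},\qquad p_j^Tp_{j+1}\ge0.\tag{4.4}$$

### 4.3. The iterates

We mark points $X_k$, $k\ge k_0$, in order along the polygon.

- On an edge of row $i$, mark the initial vertex and the points at $\xi$-distances $w_i,2w_i,\dots,mw_i$ from it, where $m=\lfloor T_i/2\rfloor$. These lie in the first half of the edge.
- On the $l$-th crossing, mark the initial vertex, the point with $\xi=2^{-l}$, and the two later points with $|\xi|=2$ and $|\xi|=3$.

Indices of the points with $\xi=2^{-l}$ are *exceptional*. All other indices $k\ge k_0$ are *ordinary*. Let $\bar z_k$ be the height of $X_k$, and put $b_k=-g_k^Ts_k=G_kt_k\|s_k\|$.

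**Lemma 4.** *The gradients and stepsizes can be chosen so that $x_k$ and $X_k$ have the same $\xi$-coordinate for $k\ge k_0$, and the following hold.*

*(i) For ordinary $k$, $\|x_k-X_k\|\le w(\bar z_k)/100$, and $G_k/h(\bar z_k)$ lies between two positive constants.*

*(ii) For exceptional $k$ on a crossing from height $z$, we have $G_k=\gamma$, $\|g_k-(0,0,\gamma)\|=O(z)$ and $\|x_k-X_k\|=O(z)$.*

*(iii) The sum of $b_k$ over row $i$ is at most $h(z_i)w_i/200$. Each step of a crossing from height $z$ has $b_k\le2^{-N}z^N/14$.*

*Proof.* Let $\tau=R^{-1/2}$. When $X_k$ is a vertex $V_j$ of height $z$, we maintain that $d_k$ points from $x_k$ exactly to $V_{j+1}$, and that
$$\|x_k-V_j\|\le\tau w(z),\qquad\psi_k\le300\varphi_j,\qquad\tfrac13\nu h(z)\le G_k\le2\nu h(z).\tag{4.5}$$
At $k_0$ we arrange this by taking $x_{k_0}=V_0$ and applying one rotation and one scaling to $g_0,\dots,g_{k_0}$.

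Assume (4.5). Each later stepsize is fixed by the prescribed $\xi$-coordinate. A boost *toward* a vector uses its normalized projection on the orthogonal complement of the current direction. Put
$$v^*=-\frac{(0,\,p_j+p_{j+1})}{\|p_j+p_{j+1}\|}.$$

*An edge of row $i$.* Put $H=\nu h(z_i)$. At the next $m$ iterates use, in order:

1. a boost to norm $RH$;
2. $m-3$ flips of norm $RH$;
3. a flip to norm $H/3$;
4. a boost toward $v^*$ to norm $H$.

By (4.2), the safeguard parameters are at most $1/(RT_i^2)$. Lemma 3 gives
$$\psi_{k+a}=O\Big(\frac{2^{-a}\varphi_j}{R}+\frac1{RT_i^2}\Big)\quad(1\le a\le m),\qquad\sum_{a=1}^m\psi_{k+a}=O(\varphi_j/R).\tag{4.6}$$
The direction thus turns through a total angle $O(\varphi_j/R)$. Since $\ell_j\varphi_j=w_i$, the iterates stay within $O(w_i/R)$ of the points with the same $\xi$-coordinate on the segment from $x_k$ to $V_{j+1}$. For large $R$, this gives (i) on the edge and the first bound in (4.5) at $V_{j+1}$.

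The first $m$ steps have length $O(w_i)$. By (4.5) and (4.6), their values of $b_k$ sum to $O(Hw_i/T_i)$. The last step has length $O(T_iw_i)$, so it contributes $O(Hw_i(2^{-m}+1/T_i))=O(Hw_i/T_i)$. The sum over the row is $O(\nu)h(z_i)w_i$. This proves (iii) for rows when $\nu$ is small.

*A crossing from height $z$.* Put $H=\nu(z/2)^{N-1}$. Use a boost toward $(0,0,1)$ to norm $\gamma$, a flip to norm $H/3$, and a boost toward $v^*$ to norm $H$. A small threshold ensures that $\gamma\ge6\nu z^{N-1}$, so the first boost is allowed.

By (4.2) and (4.3), the safeguard parameters are at most $Az^N$. By Lemma 3(ii), the three angles are $O((A+\nu/\gamma)z^N)$. For a small threshold, these angles and the safeguard parameters are at most $w(z/2)/R$, which is $O(\varphi_j/R)$. As before, we obtain (i), (ii) and the first bound in (4.5) at $V_{j+1}$.

The four steps have length $O(1)$. The first has $b_k=O(\nu z^N)$ by (4.5). The other three have $b_k=O((\gamma A+\nu)z^N)$. Small $\nu$ and $\gamma$ give (iii).

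*The turn at $V_{j+1}$.* Let $u$ be the unit direction of arrival, and let $u'$ be the unit vector from the new iterate to $V_{j+2}$. In both cases above,
$$u=(\pm1,p_j)+O(\tau\varphi_j),\qquad u'=(\mp1,p_{j+1})+O(\tau\varphi_{j+1}).$$
By (4.4), $\|p_j+p_{j+1}\|\ge(\varphi_j+\varphi_{j+1})/\sqrt2$. Adding the two formulas shows that $u'=-(\cos\psi)u-(\sin\psi)v$ for a unit vector $v\perp u$, with
$$v=v^*+O(\tau),\qquad\tfrac12(\varphi_j+\varphi_{j+1})\le\psi\le2(\varphi_j+\varphi_{j+1})\le300\varphi_{j+1}.$$
The previous gradient is $H(v^*+O(\tau))$. The previous angle and the safeguard parameter are $O(\varphi_j/R)$. For large $R$, Lemma 3(iii) gives the direction $u'$ with gradient norm in $[H/2,H]$. This restores (4.5). □

### 4.4. The objective function

Let $\Phi(z)=\int_0^zh(|y|)\,dy$. On a crossing put $\zeta_k=\bar z_k$. In row $i$ put
$$\zeta_k=\bar z_k-\frac2{h(z_i)}\sum_{k_i\le k'<k}b_{k'}.$$
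The subtracted term is at most $w_i/100$ by Lemma 4(iii).

We claim that
$$\Phi(\zeta_k)-\Phi(\zeta_{k+1})\ge b_k\qquad(k\ge k_0).\tag{4.7}$$
In row $i$ we have $h\ge h(z_i)/2$ on $[z_i-w_i,z_i]$ and $\zeta_k-\zeta_{k+1}\ge2b_k/h(z_i)$. The latter also holds for the last step of the row, where $\bar z_k$ drops by at least $w_i/2$. On a crossing from height $z$, each step lowers $\zeta_k$ by at least $z/28$, and $h\ge(z/2)^{N-1}$. Lemma 4(iii) now gives (4.7).

**Lemma 5.** *There is a coercive function $f$ on $\mathbb R^3$ with locally Lipschitz gradient for which the constructed sequence is a run. It satisfies $f(x_k)=\Phi(\zeta_k)$ for $k\ge k_0$, and the strong Wolfe conditions hold for all $0<\delta<\sigma<1$. If $h(z)=z^{N-1}$, then $f$ has Łojasiewicz exponent $1-1/N$ at every point.*

*Proof.* Take a smooth function $\chi(\xi,\eta)\in[0,1]$. Let it equal $1$ on $\{3/2\le|\xi|\le8,\ |\eta|\le1\}$, and let it vanish when $|\xi|\le1$ or $\xi^2+\eta^2\ge100$. Put
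$$F=\chi\Phi(z)+(1-\chi)\gamma z.$$
Its gradient is locally Lipschitz. If $h(z)=z^{N-1}$ and $0<|z|\le1$, then $\partial_zF\ge|F|/|z|$ and $|F|\ge\min\{\gamma,1/N\}|z|^N$. In that case there is $c>0$ with
$$\|\nabla F\|\ge c|F|^{1-1/N}\qquad(|z|\le1).\tag{4.8}$$
We now modify $F$ in disjoint balls around the iterates.

*Ordinary iterates.* Let $B_k$ be the ball with center $x_k$ and radius $\rho_k=w(\bar z_k)/10$. It lies in the region where $F=\Phi(z)$ and $0<z<1$.

For ordinary $k<k'$ we have $\|X_k-X_{k'}\|\ge0.49\,w(\bar z_k)$. Indeed, points on the same edge of row $i$ differ by at least $w_i$ in $\xi$. In the $(\eta,z)$-plane, the first half of such an edge is at distance at least $w_i/2$ from every later edge. If $X_k$ lies on a crossing from height $z$, all later marked points are lower by at least $z/28$. Since $w$ is $\frac1{100}$-Lipschitz, Lemma 4(i) shows that the balls $B_k$ are disjoint.

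Put $a_k=(\zeta_k-z(x_k))/\rho_k$ and $v_k=g_k/h(\zeta_k)$, where $z(x)$ is the height of $x$. Then $|a_k|\le1/4$, and $\|v_k\|$ lies between two positive constants. There is a smooth diffeomorphism $\Psi_k$, equal to the identity outside a compact subset of the open unit ball, such that
$$\Psi_k(0)=(0,0,a_k),\qquad\nabla(z\circ\Psi_k)(0)=v_k.$$
To construct it, take the vector fields generating a dilation by $\|v_k\|$, a rotation taking $v_k/\|v_k\|$ to $(0,0,1)$, and the translation by $(0,0,a_k)$. Multiply them by a fixed cutoff equal to $1$ on the ball of radius $1/2$, and apply their time-one flows in this order. The generators range over a bounded set. Hence the first two derivatives of $\Psi_k$ and $\Psi_k^{-1}$ are bounded uniformly in $k$.

On $B_k$ define
$$f(x)=F\big(x_k+\rho_k\Psi_k((x-x_k)/\rho_k)\big).$$
Then $f(x_k)=\Phi(\zeta_k)$ and $\nabla f(x_k)=g_k$. On $B_k$ we have $\|\nabla F\|\le20\rho_k/\varepsilon$. The chain rule therefore bounds the Lipschitz constant of $\nabla f$ on $B_k$ uniformly in $k$. It also shows that (4.8) persists, with a smaller constant independent of $k$.

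*Exceptional iterates.* Around the exceptional iterate of the $l$-th crossing, take the ball of radius $2^{-l-2}$. These balls are disjoint and lie in the strip $|\xi|<1$, where $F=\gamma z$. Add to $F$ an affine function times a cutoff supported in the ball, so that the value and gradient at $x_k$ become $\Phi(\zeta_k)$ and $g_k$. By Lemma 4(ii), this correction has $C^2$ norm $O(4^l\hat z_l)$. For small thresholds the norm is at most $\gamma/2$, and then $\partial_zf\ge\gamma/2$ on the ball.

Elsewhere put $f=F$. The corrections are supported in disjoint balls whose radii tend to zero, and their gradients have a common Lipschitz constant. Their sum therefore converges in $C^1$ and has a Lipschitz gradient. When $h(z)=z^{N-1}$, inequality (4.8) holds for $f$, and all stationary points of $f$ have $z=0$ and $f=0$.

*The exterior.* Let $D$ be the closed ball of radius $20$ about the origin. Choose the first $k_0$ stepsizes backwards so that $x_0,\dots,x_{k_0-1}$ are distinct and lie outside $D$. Assign their values backwards by $f(x_k)=f(x_{k+1})+b_k$.

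Near $\partial D$, the function $f$ is smooth and has no stationary point. Using a partition of unity, redefine it smoothly outside $D$. Make it affine with the assigned value and gradient near each of $x_0,\dots,x_{k_0-1}$, and equal to $\|x\|^2$ far away. The stationary points outside $D$ then form a compact set that avoids $D$ and these iterates. Add a small linear function times a cutoff that equals $1$ near this set and whose support avoids $D$ and these iterates. By Sard's theorem, the linear function can be chosen so that all stationary points outside $D$ are nondegenerate. They then have exponent $1/2$, and hence also exponent $1-1/N$.

The Wolfe conditions follow from $f(x_k)-f(x_{k+1})\ge b_k$ and $g_{k+1}^Td_k=0$. □

### 4.5. Proof of Theorem 2

The function in Lemma 5 satisfies Assumptions 1 and 2, and $f^*=0$. If there are infinitely many crossings, then $\limsup G_k\ge\gamma$ and $x_k$ does not converge.

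*Parts (b)–(d).* Take $N=1/(1-\theta)$ and $h(z)=z^{N-1}$. If $\theta=1/2$, conditions (G) and (X) coincide and we may assume that they fail. In that case fix $\lambda$ with $\limsup kE_k>0$, and choose $A=16$ and $\varepsilon<\lambda/(20R)$.

Suppose that there are only finitely many crossings. For large $i$ we then have $z_{i+1}=z_i-\varepsilon z_i^{N-1}$, and the last condition in (4.3) fails. The minimum in that condition equals $Az^N$ for small $z$, so
$$T_i^2<\frac2A\,z_i^{-N}.\tag{4.9}$$
Thus the second entry of $\Lambda_i$ is eventually not attained by $T_i$, and
$$T_{i+1}=\min\{2T_i,\ (R\mu_{k_{i+1}})^{-1/2}\}.$$

If $T_{i+1}<2T_i$, then $M_{k_{i+1}}-M_{k_i}\ge T_i^2\mu_{k_{i+1}}\ge1/(4R)$. By (4.2) and $z_{i+1}\ge(1-\varepsilon)z_i$, the number of doublings in the first $i$ rows is at most a constant plus $N\varepsilon i\le i/100$. Hence $M_{k_i}\ge i/(5R)$ for large $i$.

Let $i=i(k)$ be the row containing iteration $k$. If $N>2$, then $z_{i+1}^{2-N}-z_i^{2-N}\to(N-2)\varepsilon$, so $z_i^{2-N}\le N\varepsilon i\le RM_k$ for large $k$. If $N=2$, then $z_i^2$ is at least a constant multiple of $e^{-4\varepsilon i}\ge e^{-20R\varepsilon M_k}$. In both cases,
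$$z_{i(k)}^N\ge c_*E_k\quad\text{for all large }k.\tag{4.10}$$
For $N>2$ we may take $c_*=R^{-N/(N-2)}$, which is independent of $A$. For $N=2$ we may take any $c_*>0$.

Next we bound $k$. For the rows $j\le i$ after the last crossing,
$$\sum_jz_j^{-N}=\frac1\varepsilon\sum_j(z_j-z_{j+1})z_j^{1-2N}\le\frac1\varepsilon\int_{z_{i+1}}^\infty y^{1-2N}dy\le\frac{z_i^{2-2N}}\varepsilon.$$
Row $j$ has at most $2T_j^2$ iterations. By (4.9), $k$ is therefore at most a constant plus $4z_{i(k)}^{2-2N}/(A\varepsilon)$. Since $2N-2=2\theta N$, (4.10) gives
$$\limsup_k\,kE_k^{2\theta}\le\frac4{A\varepsilon c_*^{2\theta}}.$$
If (G) fails, this is impossible for large $A$ when $N>2$, and for large $c_*$ when $N=2$. There are then infinitely many crossings, which proves (b).

For (c), it remains to treat the case of finitely many crossings. The absolute changes of $|\xi|$ over all pairs of edges sum to at least $\sum_iT_i^2w_i$. Row $i$ has at most $2T_i^2$ iterations, and $w_i=\varepsilon(z_i^N)^\theta$. By (4.10) and the failure of (X), the sum is infinite. So the vertices reach both $|\xi|\ge6$ and $|\xi|\le5$ infinitely often, and $x_k$ does not converge.

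For (d), Theorem 1(c) gives $g_k\to0$, so there are only finitely many crossings. Then $e_k\ge\Phi(z_{i(k)}/2)$ for large $k$, and (4.10) proves the claim.

*Part (a).* Take $N=2$, $A=16$, $y_j=100^{-j}$ and
$$h(z)=\min\Big\{z,\ \inf_{j\ge1}\big(\beta_j+2|z-y_j|\big)\Big\},$$
with $\beta_j>0$ chosen below. This function satisfies the requirements of Section 4.2, and $h(z)=z$ on $[y_j/50,\,2y_j/3]$.

Choose $K_j$ with $R\mu_{K_j}\le y_{j+1}^2$. A row that starts at height $z\ge y_j$ multiplies $z-y_j+\beta_j/2$ by at least $1-2\varepsilon$. We can therefore choose $\beta_j$ so small that any descent from above $2y_j$ to below $y_j$ without crossings has more than $K_j+\log_2(1/y_j)+2$ rows starting in $[y_j,2y_j]$.

Suppose that there are only finitely many crossings, and take $j$ large. After the first $K_j$ of these rows, $\Lambda_i=1/z_i$ as long as $z_i\ge y_{j+1}$. During the remaining rows, $T_i$ doubles until it reaches $1/z_i$, and it then stays equal to $1/z_i$ in this range. Some later row ends at a height $z\in[y_j/10,y_j/3]$. All conditions in (4.3) hold there, so a further crossing occurs. This contradiction proves (a). □

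## 5. Application to power laws and analytic functions

**Corollary 1.** *Let $n\ge3$ and $\mu_k=\mu k^{-a}$, with $\mu>0$ and $a\ge0$. Consider all runs on all functions satisfying Assumptions 1–3 with a given $\theta\in[1/2,1)$.*

*(i) All of them satisfy $g_k\to0$ if and only if $a<1/(2\theta)$.*

*(ii) All of them have convergent iterates if and only if $a<(1-\theta)/\theta$.*

*Proof.* If $a<1$, then $M_k$ has exact order $k^{1-a}$. If $a\ge1$, then $M_k=O(\log k)$. Substitute into (G) and (X), and apply Theorems 1 and 2. □

For example, when $\theta=3/4$, strong convergence is guaranteed exactly for $a<2/3$, and convergence of the iterates exactly for $a<1/3$.

**Corollary 2.** *Let $f$ be real analytic on $\mathbb R^n$ and satisfy Assumption 1. If $\inf_k\sqrt k\,\mu_k>0$, every run satisfies $g_k\to0$. If $\mu_k=k^{-o(1)}$, for instance $\mu_k=\mu/\log(k+2)$, every run converges to a stationary point.*

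*Proof.* Assumption 2 holds because $\mathcal B$ is compact. By [7], each point $\bar x\in\mathcal B$ has a neighborhood as in Definition 1, and every stationary point in that neighborhood has the value $f(\bar x)$. A finite cover therefore gives Assumption 3 with a single $\theta<1$. Since $1/2<1/(2\theta)$ and $(1-\theta)/\theta>0$, the two hypotheses imply (G) and (X), respectively. Theorem 1 completes the proof. □

## 6. Conclusions

For HTHP with a positive nonincreasing safeguard, a bounded level set and a Lipschitz gradient, we have determined in dimension $n\ge3$ when $\liminf\|g_k\|=0$ can be strengthened. In general, strong convergence is guaranteed exactly when $\inf\mu_k>0$. Under a Łojasiewicz inequality with a given exponent, the exact conditions are (G) for strong convergence and (X) for convergence of the iterates. We have not determined the exact conditions for $n=2$, for nonmonotone safeguards, or within the smaller class of analytic functions.
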